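# Counting Wins and Losses: A Short Proof of Preference Guarantees for Decoupled Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

When each group in a population receives its own classifier, no group should be better off with the pooled classifier or with the classifier of another group. Ustun, Liu and Parkes (2019) proved that these preferences carry over from training error to true risk once each group has enough data. Their proof rests on a Rademacher generalization bound and Massart's lemma. We give a self-contained proof that counts the examples on which one classifier beats another. Beyond independence, Markov's inequality and a union bound, it uses only the inequality $\ln u\ge 1-1/u$. It needs neither Hoeffding's lemma nor any other second-order estimate. The proof gives the full theorem and lowers the coefficient of $\ln|\mathcal H|$ from 64 to 8.

## 1. Introduction

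A clinic that fits a separate diagnostic model for each group of patients owes each group some evidence that the arrangement serves it well. Ustun et al. (2019) make this obligation precise through two conditions. *Rationality* asks that no group would do better with a pooled model. *Envy-freeness* asks that no group would do better with another group's model. Their main result, Theorem 2, gives a sample size at which both conditions can be inferred from training data.

The original proof estimates the risk of every classifier from above and below, then subtracts the estimates. A preference, however, concerns only the sign of a difference in risk. It is enough to show that a worse classifier rarely beats a better one by a wide margin on the sample. A gambler who backs the worse classifier on every example cannot expect to gain, yet a wide margin would make that gambler rich. Each of these facts takes one line to check.

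Our contributions are as follows:

- We prove Theorem 2 of Ustun et al. from first principles, with a smaller sample size requirement. The complete proof is in Appendix A and cites no concentration or generalization bound.
- We remove the second-order estimate that remains in the standard short routes to the theorem (Section 4).
- We show that the same argument gives a guarantee that depends only on the examples where two classifiers disagree.

**Related Work** Preference-based fairness for groups is due to Zafar et al. (2017), and decoupled classifiers were studied by Dwork et al. (2018). The only published proof of Theorem 2 that we know is the original one. Suriyakumar et al. (2023) prove a variant for personalized models by citing a VC inequality. The theorem also follows from the textbook combination of Hoeffding's inequality and a union bound (Hoeffding, 1963; Shalev-Shwartz & Ben-David, 2014, Chapter 4). We take that argument and its variants as our benchmark.

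Our ingredients are classical. The product in our proof is the wealth of a proportional bettor (Kelly, 1956). It is also the likelihood ratio of the sign test (see Vovk & Wang, 2024, Section 7), and such products underlie the confidence intervals of Waudby-Smith & Ramdas (2024). The closest argument is the likelihood-ratio, or encoding, proof of Chernoff's bound (Chen, 2013; Morin et al., 2017; see Mulzer, 2018, Section 3.4). We borrow its use of Markov's inequality. That proof ends at a relative entropy, which must then be bounded by a quadratic. Our observation is that, for the comparisons in Theorem 2, a tangent-line bound on the logarithm already gives the required constant.

Comparing two procedures on their discordant outcomes goes back to McNemar (1947). Generalization bounds in terms of disagreement are also known (see e.g., Catoni, 2007; Dasgupta et al., 2007), and our Proposition 3 is an elementary bound of this kind.

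## 2. Problem Statement

We follow the notation of Ustun et al. (2019). The data are $(\boldsymbol x_i,y_i,z_i)_{i=1}^n$, with features $\boldsymbol x_i$, labels $y_i\in\{\pm1\}$, and groups $z_i$ in a finite set $Z$. Let $I_z=\{i:z_i=z\}$ and $n_z=|I_z|$. Given the group memberships, the examples are independent, and those in $I_z$ follow the distribution of group $z$. This covers both i.i.d. sampling and sampling with fixed group sizes.

Let $\mathcal H$ be a finite class of classifiers. The empirical and true risks of $h\in\mathcal H$ on group $z$ are

$$\hat R_z(h)=\frac1{n_z}\sum_{i\in I_z}\mathbf 1_{h(\boldsymbol x_i)\ne y_i},\qquad R_z(h)=\mathbb P\big(h(\boldsymbol x)\ne y\mid z\big).$$

Training returns a pooled classifier $\hat h_0\in\mathcal H$ and decoupled classifiers $H_Z=\{\hat h_z\}_{z\in Z}$, also in $\mathcal H$. Ustun et al. take these to minimize the pooled and group training errors, respectively. Our results hold for any training rule.

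**Preferences** The classifiers $H_Z$ satisfy *rationality* if $R_z(\hat h_z)\le R_z(\hat h_0)$ for every $z$. They satisfy *envy-freeness* if $R_z(\hat h_z)\le R_z(\hat h_{z'})$ for every $z,z'$. We call $\hat h_0$ and the classifiers $\hat h_{z'}$ with $z'\ne z$ the *rivals* of $\hat h_z$. A *violation* of either condition means that $R_z(\hat h_z)>R_z(h')$ for some group $z$ and some rival $h'$.

**Preference Gaps** The empirical gap between two classifiers and the smallest gap of group $z$ are

$$\hat\Delta_z(h,h')=\hat R_z(h')-\hat R_z(h),\qquad \hat\epsilon_z=\min_{h'\text{ a rival of }\hat h_z}\hat\Delta_z(\hat h_z,h').$$

A positive gap thus favors the first argument. Equations (1)–(2) of Ustun et al. print the opposite sign, but their Remark 1, Theorem 2 and proofs all use the sign above.

## 3. Preference Guarantees

The hypothesis of the theorem involves the random quantities $\hat\epsilon_z$. As in the original proof, the guarantee therefore bounds the probability that the hypothesis holds and a violation occurs.

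**Remark 1** *The guarantee cannot be read as a probability conditional on the hypothesis. There are instances where the hypothesis holds with positive probability, and a violation occurs whenever it does (see Appendix C).*

We keep the original number of the theorem and prove it in Appendix A. Condition (1) is that of Ustun et al., and condition (2) is what our proof uses.

**Theorem 2** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, the following implication holds. If every group $z\in Z$ has $\hat\epsilon_z>0$ and*

$$n_z\ge\frac{64\ln|\mathcal H|+4\ln(2|Z|^2/\delta)}{\hat\epsilon_z^2},\tag{1}$$

*then $H_Z$ satisfies rationality and envy-freeness. The same is true with (1) replaced by the weaker condition*

$$n_z\ge\frac{8\ln|\mathcal H|+4\ln(|Z|/\delta)}{\hat\epsilon_z^2}.\tag{2}$$

The proof compares two classifiers one example at a time. An example is a *win* for $h$ against $h'$ if only $h$ classifies it correctly, a *loss* if only $h'$ does, and a *tie* otherwise. Discarding the ties gives a sharper statement, which we prove in Appendix B.

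**Proposition 3** *Let $\delta\in(0,1)$. With probability at least $1-\delta$, the following holds for all $z\in Z$ and $h,h'\in\mathcal H$. If $h$ has $a$ wins and $b$ losses against $h'$ on $I_z$, where*

$$a>b\qquad\text{and}\qquad\frac{(a-b)^2}{a+b}\ge 8\ln|\mathcal H|+4\ln\frac{|Z|}{\delta},\tag{3}$$

*then $R_z(h)\le R_z(h')$.*

Proposition 3 has two consequences for decoupled training:

- The ratio in (3) is McNemar's statistic. Ustun et al. use McNemar tests on held-out data to detect violations. At the threshold in (3), the statistic certifies a preference on the training data itself.
- If two classifiers disagree on a fraction $\rho$ of $I_z$, the ratio equals $n_z\hat\Delta_z(h,h')^2/\rho$. The sample size required for that comparison is therefore $\rho$ times what (2) requires for the same gap.

## 4. Comparison of Proofs

Any proof of Theorem 2 is short once an exponential tail bound is taken for granted. We therefore compare proofs together with the results they depend on. Table 1 lists what each route needs in addition to independence, Markov's inequality and a union bound.

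| Route | Intermediate steps | Underlying estimate |
|---|---|---|
| Ustun et al. (2019) | Bounded differences, symmetrization, Massart's lemma | Hoeffding's lemma |
| Hoeffding's inequality for each risk | Exponential moments, two tails, triangle inequality | Hoeffding's lemma |
| Exponential moments for each pair | $e^{\lambda d}\le\cosh\lambda+d\sinh\lambda$ for $d\in[-1,1]$ | $\cosh\lambda\le e^{\lambda^2/2}$ |
| Encoding for each pair | Reduction to fair coins, relative entropy tail bound | Quadratic lower bound on relative entropy |
| Betting with the inequality of Cesa-Bianchi et al. (2007) | Mean of one product | $\ln(1+x)\ge x-x^2$ for $x\ge-\frac12$ |
| Appendix A | Mean of one product | $\ln u\ge1-1/u$ |

*Table 1. Routes to Theorem 2. The middle four rows are standard arguments adapted to this setting.*

The estimates in the first five rows are of second order, and each is a separate lemma, usually proved by derivatives or power series. The estimate in the last row is $e^x\ge1+x$ at $x=-\ln u$. In our proof, the quadratic term comes from putting two fractions over a common denominator. Compared with the original proof, this removes all of the empirical process theory. Compared with the shortest standard routes, it removes their remaining analytic lemma.

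The constant restricts which elementary arguments can be used. The term $4\ln(1/\delta)$ in (1) calls for a tail that decays at least as fast as $e^{-n\epsilon^2/4}$ at margin $\epsilon$. The combinatorial proofs for fair coins of Hązła & Holenstein (2014, Theorem 2.1) and Kuszmaul (2025, Section 3) give smaller exponents as written. Our argument gives exactly $n\epsilon^2/4$.

## 5. Discussion

Rationality and envy-freeness are both statements about the sign of a difference in risk. Treating them this way handles the two conditions at once, and removes the need to center any random variable or estimate any individual risk.

We have not aimed at the best constant. The textbook route through Hoeffding's inequality allows the numerator $2\ln(2|Z||\mathcal H|/\delta)$, which is smaller than that of (2), although it does not adapt to disagreement as (3) does. Like the original theorem, our results concern a finite class. We do not treat the VC analogue that Ustun et al. mention in a footnote.

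## A. Proof of Theorem 2

We first bound the chance that one comparison misleads us. The statement is a weak form of Hoeffding's inequality, and we prove it directly.

**Lemma 4 (Wins and Losses)** *Consider $k\ge1$ independent trials. Each ends in a win, a loss or a tie, and a win is no more likely than a loss. Let $a$ count the wins and $b$ the losses. Then for every $L>0$,*

$$\mathbb P\big(a-b\ge2\sqrt{kL}\big)\le e^{-L}.$$

**Proof** Put $t=\sqrt{L/k}$, so that the event is $a-b\ge2tk$. It is empty unless $t\le\frac12$, which we now assume. Let

$$W=(1+t)^a(1-t)^b.$$

Each trial contributes an independent positive factor with mean $1+t\,\mathbb P(\text{win})-t\,\mathbb P(\text{loss})\le1$. Hence $\mathbb E W\le1$.

If $a-b\ge2tk$, then $\ln u\ge1-1/u$ and $a+b\le k$ give

$$\ln W\;\ge\;\frac{at}{1+t}-\frac{bt}{1-t}\;=\;\frac{t(a-b)-t^2(a+b)}{1-t^2}\;\ge\;t^2k\;=\;L.$$

By Markov's inequality, $\mathbb P(W\ge e^L)\le e^{-L}$. ∎

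**Proof (Theorem 2)** Condition on the group memberships. We may assume that no group is empty, since otherwise the hypothesis fails. Put $L=\ln(|Z||\mathcal H|^2/\delta)$, so that the numerator of (2) is $4L$.

Fix $z\in Z$ and $h,h'\in\mathcal H$ with $R_z(h)>R_z(h')$. On each example in $I_z$, the classifier $h$ is less likely to win against $h'$ than to lose. Its wins minus its losses equal $n_z\hat\Delta_z(h,h')$. Apply Lemma 4 with $k=n_z$ and sum over the at most $|Z||\mathcal H|^2$ such triples. With probability at least $1-\delta$, all $z,h,h'$ then satisfy

$$n_z\hat\Delta_z(h,h')\ge2\sqrt{n_zL}\quad\Longrightarrow\quad R_z(h)\le R_z(h').\tag{4}$$

If $\hat\epsilon_z>0$ and (2) holds, then $n_z\hat\epsilon_z\ge2\sqrt{n_zL}$, so (4) applies to $\hat h_z$ and each of its rivals. Doing this for every group gives rationality and envy-freeness. Finally, (1) implies (2). ∎

## B. Proof of Proposition 3

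Condition on the group memberships and keep $L$ as above. Fix $z,h,h'$ with $R_z(h)>R_z(h')$, and let $p<q$ be the probabilities of a win and a loss for $h$ against $h'$.

Condition further on the set $J\subseteq I_z$ of examples that are not ties, so that $|J|=a+b$. If $J$ is empty, (3) fails. Otherwise, the outcomes in $J$ are conditionally independent, and each is a win with probability $p/(p+q)<\frac12$. Condition (3) says that $a-b\ge2\sqrt{|J|L}$. By Lemma 4 with $k=|J|$, this has conditional probability at most $e^{-L}$.

Averaging over $J$ and summing over the triples bounds the probability of failure by $|Z||\mathcal H|^2e^{-L}=\delta$. ∎

## C. Example for Remark 1

Take two groups $A$ and $B$. In both, the label is always $+1$, and the feature $x$ equals $1,2,3$ with probabilities $\frac12,\frac14,\frac14$. Let $\mathcal H=\{h_1,h_2,h_3\}$, where $h_j(x)=+1$ exactly when $x=j$, and train by minimizing empirical risk. Both groups strictly prefer $h_1$ to the other two classifiers.

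If $\hat\epsilon_A,\hat\epsilon_B>0$, then $\hat h_A,\hat h_B,\hat h_0$ are distinct, so one of them is $h_1$. Some group is then assigned a different classifier and has $h_1$ as a rival, which is a violation.

Now let $n_A=n_B$ be a multiple of 5. With positive probability, the feature frequencies are $(\frac25,\frac35,0)$ in $A$ and $(\frac25,0,\frac35)$ in $B$. In that case $\hat h_A=h_2$, $\hat h_B=h_3$, $\hat h_0=h_1$, and $\hat\epsilon_A=\hat\epsilon_B=\frac15$. Condition (1) therefore holds with positive probability once $n_A$ is large enough. ∎
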